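# A SHORT PROOF, WITH TWO CORRECTIONS, OF THE HALL–NEUMEYER THEOREM ON WAVELET ESTIMATION OF A COPULA DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that $n$ pairs are drawn from a bivariate distribution with known marginals, and that the copula density is estimated by wavelet thresholding. Hall and Neumeyer stated mean-square convergence rates for this estimator when the copula is either smooth or close to independence. We give a short proof of these rates, with the same threshold constant. It dominates the square of a thresholded coefficient by an exponential whose expectation factorises, and so needs no tail probabilities, higher-moment inequalities or exceptional events. The original statement requires two corrections. In the smooth case the wavelet series must be truncated later than the stated condition ensures. If error is integrated up to the edge of the unit square, the basis must be fitted to the square, as Haar and boundary-corrected bases are. We show that the statement is false if either correction is omitted.

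**KEYWORDS.** Boundary effect, Copula, Mean integrated squared error, Moment generating function, Threshold, Wavelet.

**SHORT TITLE.** Thresholding a copula density.

## 1. INTRODUCTION

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent pairs with density
$$f_{XY}(x,y)=f_X(x)\,f_Y(y)\,\gamma\{F_X(x),F_Y(y)\},$$
and that further data on $X$ and on $Y$ are so plentiful that the marginals may be treated as known. Only the copula density, $\gamma$, then remains to be estimated. Hall and Neumeyer (2006) proposed a wavelet estimator with threshold $2\delta$, where $\delta$ is of size $(n^{-1}\log n)^{1/2}$. Their theorem asserts that its mean integrated squared error is $O(\delta^2)$ near independence, and $O(\delta^{2\nu/(\nu+1)})$ if $\gamma$ has $\nu$ bounded derivatives. We refer throughout to the preprint version of their paper, which we have not compared with the journal text.

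Their proof follows Hall and Patil (1995). It divides the error into six series, and uses moments of high order together with the inequalities of Hölder and Bernstein. Donoho et al. (1996) argue in a similar way. Later results include those of Autin, Le Pennec and Tribouley (2010), for copula densities and a sufficiently large threshold constant, and those of Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011), for sharply calibrated empirical thresholds.

The most economical earlier arguments that we know are of two kinds. That of Delyon and Juditsky (1996), summarised by Chesneau and Lecué (2006, section 3.2), collects the various cases in one deterministic inequality. It then requires both a fourth-moment bound and a large-deviation bound. The other works on an event where all empirical coefficients are accurate; see Donoho (1995) and, for densities, Alquier (2008). To control expected error it requires a tail inequality, a union bound and a separate estimate of the loss on the exceptional event.

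Our proof omits all these steps. At coarse levels it uses only the fact that thresholding moves a coefficient by at most $2\delta$. At fine levels it uses
$$x^2\,I(|x|>2)\le 4\,n^{-2}\,(n^{x}+n^{-x}),\qquad n\ge3,$$
with $x$ equal to an empirical coefficient divided by $\delta$. By independence, the expectation of the right-hand side can be bounded in one line. Both models for $\gamma$ are treated at once, and no probability inequality or oracle inequality is quoted.

The ingredients are classical. Splitting at the level where coefficients fall below the threshold is standard; see Donoho et al. (1996) and Giné and Nickl (2009). Exponential majorisation is the device of Bernstein and of Chernoff (1952), and our bound for a moment generating function is the usual first step towards Bernstein's inequality. The saving comes from applying this device to the squared, thresholded coefficient itself, rather than to the indicator of a deviation.

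The original statement cannot be proved word for word, because it is false in two situations. In the smooth model its condition on the truncation level is too weak. In both models it fails on the full unit square for every basis that it allows, except Haar's. Section 3 gives the corrected theorem and the counterexamples. Appendix A contains the whole proof of the theorem. Appendix B serves only to justify the corrections.

## 2. METHODOLOGY

The variables $W_r=(F_X(X_r),F_Y(Y_r))$ are independent copies of a variable $W$ with density $\gamma$, which vanishes outside $\mathcal S_0=[0,1]^2$.

Let $\phi$ and $\psi$ be bounded, compactly supported father and mother wavelets of an orthonormal multiresolution analysis (Daubechies, 1992). Assume that $\int\phi=1$ and that $\int u^k\psi(u)\,du=0$ for $0\le k<\nu$, where $\nu\ge1$ is an integer. Fix $j_0\ge0$. An orthonormal basis of $L^2(\mathbb R^2)$ is formed by the functions
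$$2^j\,\chi_1(2^ju-\ell)\,\chi_2(2^jv-k),\qquad k,\ell\in\mathbb Z, \tag{2.1}$$
where either $j=j_0$ and $(\chi_1,\chi_2)=(\phi,\phi)$, or $j\ge j_0$ and $(\chi_1,\chi_2)$ is one of $(\phi,\psi)$, $(\psi,\phi)$ and $(\psi,\psi)$. Functions of type $(\phi,\phi)$, at any level, are called scaling functions. We write $\Psi_\lambda$ for a basis function of any type, and $|\lambda|$ for its level $j$.

For a constant $C_1>0$, put
$$b_\lambda=E\,\Psi_\lambda(W),\qquad \hat b_\lambda=\frac1n\sum_{r=1}^n\Psi_\lambda(W_r),\qquad \delta=C_1\,(n^{-1}\log n)^{1/2}.$$
Let $\tilde b_\lambda=\hat b_\lambda$ if $\Psi_\lambda$ is a scaling function, and $\tilde b_\lambda=\hat b_\lambda\,I(|\hat b_\lambda|>2\delta)$ otherwise. Hall and Neumeyer's estimator, and the corresponding partial sum for $\gamma$, are
$$\widehat\gamma=\sum_{|\lambda|\le m}\tilde b_\lambda\,\Psi_\lambda,\qquad \gamma_m=\sum_{|\lambda|\le m}b_\lambda\,\Psi_\lambda. \tag{2.2}$$

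Apart from orthonormality and completeness, the theorem uses three elementary properties of the basis.

> (W1) If $|\lambda|=j$ then $\sup|\Psi_\lambda|=O(2^j)$, and $\Psi_\lambda$ vanishes outside a square $Q_\lambda$ of side $O(2^{-j})$. At level $j$, only $O(4^j)$ of these squares meet $\mathcal S_0$.
>
> (W2) If $|\lambda|>j_0$ then $\Psi_\lambda$ is orthogonal to polynomials of degree less than $\nu$.
>
> (W3) The expansion of an integrable function up to level $m$ equals its expansion in the scaling functions of level $m+1$, whose supports have diameter $O(2^{-m})$.

We call a basis *fitted to the square* if it is an orthonormal basis of $L^2(\mathcal S_0)$ satisfying (W1)–(W3), with every $Q_\lambda\subseteq\mathcal S_0$. The Haar case of (2.1), restricted to $\mathcal S_0$, is an example with $\nu=1$. For any $\nu$, and sufficiently large fixed $j_0$, tensor products of the interval wavelets of Cohen, Daubechies and Vial (1993) give another. Definition (2.2) applies to such bases without change.

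## 3. THEORETICAL PROPERTIES

*3.1. General issues.* The error has a random part and a nonrandom part:
$$\widehat\gamma-\gamma=(\widehat\gamma-\gamma_m)+(\gamma_m-\gamma). \tag{3.1}$$
Both corrections arise from the second. Error is measured on $\mathcal S_\epsilon=[\epsilon,1-\epsilon]^2$, where $0\le\epsilon<\frac12$. Let $\epsilon'$ be a fixed number in $(0,\epsilon)$ if $\epsilon>0$, and let $\epsilon'=0$ otherwise. The two models are:

> $\gamma=1+g_n$, where $g_n$ and its first derivatives are $O(\delta)$ uniformly on $\mathcal S_{\epsilon'}$; (3.2)

> $\gamma$ does not depend on $n$, and has $\nu$ bounded derivatives on $\mathcal S_{\epsilon'}$. (3.3)

Outside $\mathcal S_{\epsilon'}$ the density need not be bounded or square-integrable. In the setting of section 2, Hall and Neumeyer's assumptions are:

> one of (3.2) and (3.3) holds; $\;C_1^2>2\sup_{\mathcal S_\epsilon}\gamma$; $\;2^m\delta\to0$; and $2^{(2\nu+1)m}\delta\to\infty$. (3.4)

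Under (3.2) the supremum is read as its limit, 1. Their conclusion is
$$\int_{\mathcal S_\epsilon}E(\widehat\gamma-\gamma)^2=O(r_n),\qquad\text{where}\quad r_n=\begin{cases}\delta^2&\text{under (3.2)}\\ \delta^{2\nu/(\nu+1)}&\text{under (3.3).}\end{cases} \tag{3.5}$$

*3.2. Convergence rates.* We bound the two parts of (3.1) separately.

**Theorem.** *Assume* (3.4), *and that either $\epsilon>0$ or the basis is fitted to the square. Then*
$$\int_{\mathcal S_\epsilon}E(\widehat\gamma-\gamma_m)^2=O(r_n), \tag{3.6}$$
$$\int_{\mathcal S_\epsilon}(\gamma_m-\gamma)^2=\begin{cases}O(\delta^2\,4^{-m})&\text{under (3.2)}\\ O(4^{-\nu m})&\text{under (3.3).}\end{cases} \tag{3.7}$$
*Hence* (3.5) *holds if and only if the left-hand side of* (3.7) *is $O(r_n)$. In particular,* (3.5) *holds under* (3.2), *and it holds under* (3.3) *provided that*
$$\liminf_{n\to\infty}\,2^{(\nu+1)m}\,\delta>0. \tag{3.8}$$

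The last condition in (3.4) is used only to ensure that $m\to\infty$. The same proof also allows the lower bound on $C_1$ to be halved; see the remark in Appendix A.

*3.3. Necessity of the corrections.* Neither (3.8) nor the restriction on the basis when $\epsilon=0$ can be dropped.

**Proposition.** *Assume* (3.4), *and let the basis be* (2.1).

(a) *Suppose $\int u^\nu\psi(u)\,du\ne0$. There are a polynomial copula density $\gamma$ and a constant $c>0$ such that $\int_{\mathcal S_\epsilon}(\widehat\gamma-\gamma)^2\ge c\,4^{-\nu m}$ for all large $n$ and every sample. For this $\gamma$,* (3.5) *fails whenever* (3.8) *fails.*

(b) *Suppose $\epsilon=0$ and the basis is not Haar's, up to signs and relabelling. For every $\gamma$ in either model, including $\gamma\equiv1$, there is a constant $c>0$ such that $\int_{\mathcal S_0}E(\widehat\gamma-\gamma)^2\ge c\,2^{-m}$ for all large $n$. Thus* (3.5) *fails.*

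For example, $2^m\asymp\delta^{-a}$ with $(2\nu+1)^{-1}<a<(\nu+1)^{-1}$ satisfies (3.4) but violates (3.8). This defect may be a misprint, since (3.8) follows if $\delta$ is replaced by $\delta^2$ in the last condition of (3.4). The original proof uses (3.8) tacitly, in bounding the series called $s_2$ there.

The second defect occurs because Taylor expansion is not available for a wavelet that straddles the edge of $\mathcal S_0$, where $\gamma$ jumps to zero. Autin, Le Pennec and Tribouley (2010) observed the resulting loss of accuracy in simulations.

Between them, the theorem and part (b) cover every instance of (3.4). Whenever the original assertion is true, therefore, the theorem applies, and reduces it to a necessary condition on the nonrandom truncation error.

## APPENDIX A: Proof of theorem

Take $n$ large, and consider only those $\lambda$ for which $Q_\lambda$ meets $\mathcal S_\epsilon$. The other basis functions vanish on $\mathcal S_\epsilon$. Constants do not depend on $n$ or $\lambda$. Put $(\kappa,s)=(\delta,1)$ under (3.2), and $(\kappa,s)=(1,\nu)$ under (3.3).

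*Step 1: True coefficients.* The function $\gamma$ is Lipschitz on $\mathcal S_{\epsilon'}$, uniformly in $n$, and the inequality for $C_1$ in (3.4) is strict. Since $\epsilon>0$ or the basis is fitted to the square, there is a fixed $j_1>j_0$ such that, whenever $|\lambda|\ge j_1$, we have $Q_\lambda\subseteq\mathcal S_{\epsilon'}$ and $\gamma\le\frac12C_1^2$ on $Q_\lambda$. On that square $\gamma$ is within $O(\kappa\,2^{-s|\lambda|})$ of a Taylor polynomial of degree $s-1$, to which $\Psi_\lambda$ is orthogonal. As $\int\Psi_\lambda^2=1$ and $\int|\Psi_\lambda|=O(2^{-|\lambda|})$, it follows that, for a constant $C$,
$$E\,\Psi_\lambda(W)^2\le\tfrac12\,C_1^2,\qquad |b_\lambda|\le C\kappa\,2^{-(s+1)|\lambda|}\qquad(|\lambda|\ge j_1). \tag{A.1}$$
There are $O(4^j)$ indices at level $j$, and so
$$\sum_{|\lambda|\ge j}b_\lambda^2=O(\kappa^2\,4^{-sj})\qquad(j\ge j_1). \tag{A.2}$$
By (W3), for large $i$ the values of $\gamma_i$ on $\mathcal S_\epsilon$ are unchanged if $\gamma$ is replaced by the bounded function $\gamma\,I_{\mathcal S_{\epsilon'}}$. Hence $\gamma_i\to\gamma$ in $L^2(\mathcal S_\epsilon)$ as $i\to\infty$, and (A.2) with $j=m+1$ gives (3.7).

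Let $J$ be the least integer $J\ge j_1$ such that $C\kappa\,2^{-(s+1)J}\le\frac12\delta$. Then $2^J$ is $O(1)$ under (3.2), and $O(\delta^{-1/(\nu+1)})$ under (3.3). In both cases,
$$4^J\delta^2=O(r_n),\qquad \sum_{|\lambda|\ge J}b_\lambda^2=O(4^J\delta^2),\qquad |b_\lambda|\le\tfrac12\delta\quad(|\lambda|\ge J). \tag{A.3}$$

*Step 2: Levels below $J$.* The quantities $E\,\Psi_\lambda(W)^2$ are bounded, by (A.1) if $|\lambda|\ge j_1$ and by (W1) otherwise. Since $|\tilde b_\lambda-\hat b_\lambda|\le2\delta$,
$$E(\tilde b_\lambda-b_\lambda)^2\le8\,\delta^2+2\,n^{-1}E\,\Psi_\lambda(W)^2=O(\delta^2). \tag{A.4}$$

*Step 3: Levels from $J$ to $m$.* Let $t=\pm\delta/C_1^2$, so that $nt=\pm\delta^{-1}\log n$ and $nt^2=C_1^{-2}\log n$. We have $|t\,\Psi_\lambda|\le1$, because $2^m\delta\to0$. Using independence, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and then (A.1) and (A.3), we obtain
$$E\,n^{\pm\hat b_\lambda/\delta}=\big\{E\,e^{t\Psi_\lambda(W)}\big\}^n\le\exp\big\{nt\,b_\lambda+nt^2\,E\,\Psi_\lambda(W)^2\big\}\le n^{1/2}\,n^{1/2}=n. \tag{A.5}$$
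For $n\ge3$ the function $x^2n^{-x}$ decreases on $[2,\infty)$, whence $x^2I(|x|>2)\le4n^{-2}(n^x+n^{-x})$ for all real $x$. Take $x=\hat b_\lambda/\delta$ and apply (A.5):
$$E\,\tilde b_\lambda^2\le8\,\delta^2/n. \tag{A.6}$$

*Step 4: Summation.* By orthonormality, (A.3), (A.4) and (A.6),
$$\begin{aligned}\int_{\mathcal S_\epsilon}E(\widehat\gamma-\gamma_m)^2&\le\sum_{|\lambda|<J}E(\tilde b_\lambda-b_\lambda)^2+2\sum_{J\le|\lambda|\le m}\big(b_\lambda^2+E\,\tilde b_\lambda^2\big)\\&=O\big(4^J\delta^2+4^m\delta^2/n\big)=O(r_n),\end{aligned}$$
since $4^m=o(\delta^{-2})=o(n)$. This is (3.6). The remaining assertions follow from (3.1), the triangle inequality, and the fact that (3.8) is equivalent to $4^{-\nu m}=O(\delta^{2\nu/(\nu+1)})$. ∎

*Remark.* It suffices that $C_1^2>\frac12\sup_{\mathcal S_\epsilon}\gamma$. Choose $M$ with $\sup_{\mathcal S_\epsilon}\gamma<M<2C_1^2$, and $\eta>0$ with $\eta+(\frac12+\eta)M/C_1^2\le1$. In Step 1, replace $\frac12C_1^2$ by $M$ and $\frac12\delta$ by $\eta\delta$. In Step 3, use $e^x\le1+x+(\frac12+\eta)x^2$, which holds for small $|x|$. The bound $n$ in (A.5) is preserved, and nothing else changes.

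## APPENDIX B: Proof of proposition

Write $h=2^{-m-1}$, and note that $h\to0$.

*Part (a).* Take a polynomial $P$ of exact degree $\nu$, with $\int_0^1P=0$ and $|P|\le1$ on $[0,1]$. Then $\gamma(u,v)=1+P(u)P(v)$ is a copula density. Consider those basis functions $h^{-1}\psi(h^{-1}u-\ell)\,\phi(h^{-1}v-k)$ that are supported in $\mathcal S_\epsilon$. They have level $m+1$, and so are orthogonal to $\widehat\gamma$. Their inner products with $\gamma$ are
$$h\int\psi(x)\,P\{h(x+\ell)\}\,dx\int\phi(y)\,P\{h(y+k)\}\,dy=c_1h^{\nu+1}\{P(kh)+O(h)\},$$
where $c_1\ne0$ is $\int x^\nu\psi(x)\,dx$ times the leading coefficient of $P$. Bessel's inequality and convergence of Riemann sums give
$$\int_{\mathcal S_\epsilon}(\widehat\gamma-\gamma)^2\ge c_1^2\,h^{2\nu}\Big\{\int_{\mathcal S_\epsilon}P(v)^2\,du\,dv+o(1)\Big\}.$$
This is the stated lower bound. The ratio $4^{-\nu m}/r_n=(2^{(\nu+1)m}\delta)^{-2\nu/(\nu+1)}$ is unbounded if (3.8) fails.

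*Part (b).* The kernel $K(x,y)=\sum_k\phi(x-k)\,\phi(y-k)$ is bounded, and vanishes for $|x-y|>L$, say. The standard identity $\sum_k\phi(x-k)=1$ gives $\int K(x,y)\,dy=1$. Here and below, identities between functions hold almost everywhere. Put
$$H=I_{(0,\infty)},\qquad D(x)=H(x)-\int K(x,y)\,H(y)\,dy.$$

We first show that $\int_0^LD^2>0$. The function $D$ is bounded and vanishes outside $[-L,L]$. It is orthogonal to each $\phi(\cdot-k)$, and hence to $H-D$. Therefore $\int D^2=\int_0^LD$.

Suppose $D$ vanished on $(0,L)$. It would then vanish everywhere, and so
$$I_{(0,1]}=H-H(\cdot-1)=\sum_kd_k\,\phi(\cdot-k),$$
with only finitely many $d_k=\int_0^1\phi(x-k)\,dx$ nonzero. Let $k_1$ and $k_2$ be the first and last indices of nonzero terms. If $k_1<k_2$, the inner product of $I_{(0,1]}$ with its translate by $k_2-k_1$ would be $d_{k_1}d_{k_2}\ne0$, which is impossible. So $\phi$ would be an integer translate of $I_{(0,1]}$. Then $\psi$ would be a finite combination of translates of the Haar wavelet, and the same argument leaves only one term. This is the excluded case.

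Next we bound the bias on the strip $\mathcal R=[0,Lh]\times[Lh,1-Lh]$. Recall that $\gamma$ is Lipschitz on $\mathcal S_0$, uniformly in $n$, and vanishes outside $\mathcal S_0$. By (W3), uniformly for $(hx,v)\in\mathcal R$,
$$\gamma_m(hx,v)=\iint K(x,y)\,K(v/h,z)\,\gamma(hy,hz)\,dy\,dz=\gamma(0,v)\,\{1-D(x)\}+O(h).$$
Thus $(\gamma-\gamma_m)(hx,v)=\gamma(0,v)\,D(x)+O(h)$. The marginals of $\gamma$ are uniform, so by continuity $\int_0^1\gamma(0,v)\,dv=1$, and hence $\int_0^1\gamma(0,v)^2\,dv\ge1$. Consequently
$$\int_{\mathcal R}(\gamma_m-\gamma)^2\ge h\,\Big\{\int_0^LD^2+o(1)\Big\}.$$

Finally, (A.4) holds for every $\lambda$, because $\gamma$ is bounded. At level $j\le m$, only $O(2^j)$ of the squares $Q_\lambda$ meet $\mathcal R$. Therefore
$$\int_{\mathcal R}E(\widehat\gamma-\gamma_m)^2=O(2^m\delta^2)=o(h).$$
The lower bound follows from the last two displays and the triangle inequality. It contradicts (3.5), since $r_n\le\delta=o(2^{-m})$ for large $n$. ∎
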